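\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Step-Size Limits of the Multi-Step Inertial\\ Primal--Dual Hybrid Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Iyiola and Shehu proposed a two-step inertial primal--dual hybrid gradient method under the condition $\tau\sigma\|K\|^2<1$. We study how far this condition can be relaxed by $k$ constant inertial parameters, shared by the primal and dual variables, if weak convergence is required on all solvable problems and from all starting points. For convex problems, the best bound on $\tau\sigma\|K\|^2$ has order exactly $k$. Explicit parameters allow every value below $(k+2)/8$, and above $322(k+2)$ every choice of real parameters diverges on some finite-dimensional problem. For composite monotone inclusions, the best bound is asymptotic to $16\pi^{-4}\log^2k$. For each pair $(\theta,\delta)$ allowed by Iyiola and Shehu, the exact bound in both classes is $\Lambda^2/(\Lambda^2-1)$, where $\Lambda=2(1+\theta-\delta)$.
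\end{abstract}

\section{Introduction}
Let $H_1,H_2$ be real Hilbert spaces and $K:H_1\to H_2$ a bounded linear operator. For maximal monotone operators $A$ on $H_1$ and $B$ on $H_2$, consider the problem
\begin{equation}\label{prob}
\text{find } x=(u,v)\text{ such that }\ 0\in Au+K^*v,\quad 0\in Bv-Ku .
\end{equation}
We call \eqref{prob} \emph{convex} if $A=\partial f$ and $B=\partial g$ with $f,g$ closed, proper and convex. Its solutions are then the saddle points of $f(u)+\ip{Ku}{v}-g(v)$.

Fix $\bt=(\theta_1,\dots,\theta_k)\in\R^k$, step sizes $\tau,\sigma>0$ and starting points $x_{-k},\dots,x_0$. With $J^A_\tau=(I+\tau A)^{-1}$, the $k$-step inertial primal--dual hybrid gradient (PDHG) method generates $x_n=(u_n,v_n)$ by
\begin{equation}\label{alg}
\left\{\begin{aligned}
(\hat u_n,\hat v_n)&=x_n+\textstyle\sum_{j=1}^k\theta_j(x_{n-j+1}-x_{n-j}),\\
u_{n+1}&=J^A_\tau(\hat u_n-\tau K^*\hat v_n),\\
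v_{n+1}&=J^B_\sigma\big(\hat v_n+\sigma K(2u_{n+1}-\hat u_n)\big).
\end{aligned}\right.
\end{equation}
The convex case with $\bt=(\theta,\delta)$ and equal starting points is Algorithm 4 of Iyiola and Shehu \cite{IS}. They require
\begin{equation}\label{region}
0\le\theta<\tfrac13,\qquad \tfrac{3\theta-1}{3+4\theta}<\delta\le0,
\end{equation}
and $\tau\sigma\|K\|^2<1$. The last condition makes each step a proximal point step in a positive definite metric \cite{HY}. We ask how large $\tau\sigma\|K\|^2$ may be once that interpretation is given up.

\medskip\noindent\textbf{Related works.}
Without inertia, the bound $1$ of Chambolle and Pock \cite{CP} was raised to the sharp value $4/3$ by Li and Yan \cite{LY}. Banert, Upadhyaya and Giselsson \cite{BUG} proved this in Hilbert spaces. They also reached every value below $2$ by changing the extrapolation $2u_{n+1}-\hat u_n$; see also \cite{U}. A different scheme of Chang, Yang, Bai and Cao \cite{CYBC} allows every value below $4$ for monotone inclusions. Nilsson, {\AA}kerman and Giselsson \cite{NAG} obtain arbitrarily large steps for convex problems by combining under-relaxation with a smaller extrapolation. We know of no earlier convergence result for \eqref{alg} beyond $4/3$, and of no impossibility result for it that covers all inertial parameters.

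Our tools come from control theory. We use the multipliers of O'Shea, Zames and Falb \cite{ZF,WB}, which Lessard, Recht and Packard \cite{LRP} brought into optimization. The idea of building a destabilizing nonlinearity by duality when no multiplier exists is taken from Kharitenko and Scherer \cite{KS}; see also \cite{ZCH}. These criteria test one system at a time. The main new step here is a growth estimate (Lemma~\ref{growth}) that excludes multipliers for all $\bt\in\R^k$ at once.

\medskip\noindent\textbf{Our contribution.}
Let $s_{\rm cvx}(\bt)$ be the supremum of the $s\ge0$ with the following property: whenever $\tau\sigma\|K\|^2<s$, method \eqref{alg} converges weakly to a solution, for every solvable convex problem and all starting points. Define $s_{\rm mon}(\bt)\le s_{\rm cvx}(\bt)$ in the same way for all solvable problems \eqref{prob}. Let $S_k^{\rm cvx}$ and $S_k^{\rm mon}$ be their suprema over $\bt\in\R^k$. We prove that
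\[
\frac{k+2}{8}\le S_k^{\rm cvx}\le322(k+2),\qquad
\sqrt{S_k^{\rm mon}}=\frac4{\pi^2}\log k+O(\log\log k).
\]
So inertia alone permits arbitrarily large steps, but monotone inclusions need far more memory than convex problems. Finite-dimensional quadratic problems tolerate values of order $k^2$, so the obstruction at order $k$ cannot be found on them.

We also find the exact threshold throughout \eqref{region}. It lies in $(64/55,4/3]$ and equals $4/3$ only when $\theta=\delta=0$. Outside \eqref{region}, two inertial terms already allow $\tau\sigma\|K\|^2<2$ on convex problems. All these results concern whether the method converges. We make no claim about its speed.

\medskip\noindent\textbf{Outline.}
Section~\ref{pre} collects the tools. Section~\ref{main} proves both bounds on $S_k^{\rm cvx}$. Section~\ref{app} treats the region \eqref{region}, monotone inclusions and quadratic problems. Section~\ref{num} works out the two-step example, and Section~\ref{con} concludes.

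\section{Preliminaries}\label{pre}
We write $\D$ for the open unit disc and $\T$ for the unit circle. For $z=e^{i\omega}\in\T$ we put $\xi=|1-z|^2$. For a matrix or an operator, $\Re\Gamma=(\Gamma+\Gamma^*)/2$. A series $p=\sum_jp_jz^j$ with real, absolutely summable coefficients acts on sequences by $(px)_n=\sum_jp_jx_{n-j}$. Its adjoint is $\bar p=\sum_jp_jz^{-j}$.

\begin{dfn}
A multiplier is a function on $\T$ of the form
\[
M(z)=m_0+\sum_{j\in\mathbb Z\setminus\{0\}}m_j(1-z^j),\qquad m_0>0,\quad m_j\ge0,\quad \sum_j m_j<\infty .
\]
It is symmetric if $m_j=m_{-j}$ for all $j$.
\end{dfn}

The first lemma is the Wiener--Hopf factorization of a killed random walk.

\begin{lem}[{\cite[Section XVIII.3]{F}}]\label{WH}
Every multiplier factors on $\T$ as $M=M^+\overline{M^-}$, where
\[
M^\pm(z)=\mu\Big(1-\sum_{j\ge1}b_j^\pm z^j\Big),\qquad \mu>0,\quad b_j^\pm\ge0,\quad\sum_jb_j^\pm<1 .
\]
If $M$ is symmetric, then $M^+=M^-$.
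\end{lem}

In particular, $\Re M^\pm>0$ on $\overline\D$, and $1/M^\pm$ has summable Taylor coefficients.

\begin{lem}[{a special case of \cite[Theorem 7.3]{SSV}}]\label{stieltjes}
Let $F(t)=c+\int(t+\lambda)^{-1}d\mu(\lambda)$ for $t\ge0$, where $c>0$ and $\mu$ is a finite positive measure with compact support in $(0,\infty)$. Then
$1/F(t)=1/F(0)+\int_0^\infty(1-e^{-\lambda t})\,d\nu(\lambda)$ for a finite positive measure $\nu$.
\end{lem}

\begin{lem}\label{cara}
Let $\Gamma$ be a matrix function, analytic in $\D$ and continuous on $\overline\D$, with $\Re\Gamma\succeq0$ on $\T$. Then, in $\D$, we have $\Re\Gamma\succeq0$ and
\[
|\Gamma_{ij}'(z)|\le\frac2{1-|z|^2}\sqrt{\Re\Gamma_{ii}(z)\,\Re\Gamma_{jj}(z)} .
\]
\end{lem}
\begin{proof}
The formulas of Poisson and Schwarz give
\[
\Re\Gamma(z)=\int_\T\frac{1-|z|^2}{|\zeta-z|^2}\Re\Gamma(\zeta)\frac{|d\zeta|}{2\pi},\qquad
\Gamma'(z)=\int_\T\frac{2\zeta}{(\zeta-z)^2}\Re\Gamma(\zeta)\frac{|d\zeta|}{2\pi}.
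\]
Use $|R_{ij}|\le\sqrt{R_{ii}R_{jj}}$ for $R\succeq0$, and then the Cauchy--Schwarz inequality.
\end{proof}

We also use two classical inequalities of Bernstein. For a polynomial $p$ of degree at most $N$ and $0<r<1$,
\begin{equation}\label{bern}
\max_{|z|=r}|p|\ge r^N\max_\T|p|,\qquad \max_{\overline\D}|p'|\le N\max_\T|p| .
\end{equation}

\section{Main Results}\label{main}
\subsection{The Method as a Dynamical System}
Rescaling $u$ by $\sqrt\tau$ and $v$ by $\sqrt\sigma$ replaces $K$ by $\sqrt{\tau\sigma}K$. We therefore take $\tau=\sigma=1$ in all proofs. Put $N=k+1$ and
\[
\rho(z)=(1-z)\Big(1-\sum_{j=1}^k\theta_jz^j\Big),\qquad \alpha(z)=1-\rho(z)=\sum_{j=1}^N\alpha_jz^j .
\]
Choosing $\bt$ is the same as choosing real weights $\alpha_j$ with sum $1$, through $\theta_j=-\sum_{i>j}\alpha_i$. On $\T$ we write $\rho=X+iY$.

Since $(\hat u_{n-1},\hat v_{n-1})=(\alpha x)_n$, method \eqref{alg} says exactly that, for $n\ge1$,
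\begin{equation}\label{loop}
w_n=(a_n,b_n):=-(G_Kx)_n\in Au_n\times Bv_n,\qquad
G_K=\begin{pmatrix}\rho&(1-\rho)K^*\\-(1+\rho)K&\rho\end{pmatrix}.
\end{equation}
Let $G(z)$ be the $2\times2$ matrix obtained for $K=\sqrt s$. Given multipliers $M_1,M_2$, put $M=\operatorname{diag}(M_1,M_2)$, $M^\pm=\operatorname{diag}(M_1^\pm,M_2^\pm)$ and
\[
d_i=\Re(\bar M_i\rho),\qquad E=\bar M_1(1-\rho)-M_2(1+\bar\rho).
\]
Then $\Re(\bar MG)$ has diagonal entries $d_1,d_2$ and upper right entry $\sqrt s\,E/2$.

\subsection{Convergence Analysis}
We first adapt the Zames--Falb criterion to weak convergence.

\begin{thm}\label{crit}
Let $\sum_j\theta_j\ne1$ and $s>0$. Suppose that multipliers $M_1,M_2$ and a constant $c>0$ satisfy
\[
d_1\ge c\,\xi,\qquad d_2\ge c\,\xi,\qquad s|E|^2\le4d_1d_2\qquad\text{on }\T .
\]
Then $s_{\rm cvx}(\bt)\ge s$. If both multipliers are symmetric, then $s_{\rm mon}(\bt)\ge s$.
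\end{thm}
\begin{proof}
Let $\|K\|^2<s$. After translating the graphs by a solution, we may assume that $0\in A0$ and $0\in B0$. Reset $x_n$ and $w_n$ to zero for $n\le0$. Then $w=-G_Kx+\epsilon$ for a finitely supported sequence $\epsilon$. Put $\zeta=M^+x$.

\emph{Step 1.} We claim that, for every $T\ge1$,
\begin{equation}\label{hard}
\sum_{n\le T}\ip{(M^-w)_n}{\zeta_n}\ge0 .
\end{equation}
The two blocks are treated alike, so consider the first and drop its index.

Suppose that $A=\partial f$, with $f\ge f(0)=0$. Let $\zeta'$ be $\zeta$ cut off after time $T$, and let $u'=(M^+)^{-1}\zeta'$. Then $u'_n=u_n$ for $n\le T$, and $u_n'=\sum_jb_j^+u'_{n-j}$ for $n>T$. Put $F_n=f(u'_n)$. Convexity gives $F_n\le\sum_jb_j^+F_{n-j}$ for $n>T$, so $F$ is summable.

For $n\le T$, the subgradient inequality gives $(MF)_n\le\ip{a_n}{(Mu')_n}$. For $n>T$, the sequence $Mu'=\overline{M^-}\zeta'$ vanishes. This expresses $u'_n$ as a convex combination of $0$ and the $u'_{n-j}$, and Jensen's inequality gives $(MF)_n\le0$. Hence
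\[
0\le m_0\sum_nF_n=\sum_n(MF)_n\le\sum_{n\le T}\ip{a_n}{(\overline{M^-}\zeta')_n}
=\sum_{n\le T}\ip{(M^-a)_n}{(M^+u)_n}.
\]

For a general $A$, use the Fitzpatrick function \cite{Fi}
\[
\Phi(u,a)=\sup_{a'\in Au'}\{\ip u{a'}+\ip{u'}a-\ip{u'}{a'}\}.
\]
At a point of the graph, monotonicity shows that the supremum is attained at that same point. Thus $\Phi\ge\Phi(0,0)=0$ and $(a_n,u_n)\in\partial\Phi(u_n,a_n)$. When $M^+=M^-$, the inequality just proved, applied to $\Phi$, is twice the required one.

\emph{Step 2.} Put $\Gamma=M^-G_K(M^+)^{-1}$, a power series with summable coefficients. On $\T$ we have $(M^+)^*\Gamma M^+=\bar MG_K$. In the complexified spaces,
\[
\Re\ip{\bar MG_K(u,v)}{(u,v)}\ge d_1\|u\|^2+d_2\|v\|^2-|E|\|K\|\|u\|\|v\|
\ge\Big(1-\frac{\|K\|}{\sqrt s}\Big)c\,\xi\,\|(u,v)\|^2 .
\]
So $\Re\Gamma\succeq c'\xi I$ for some $c'>0$. Now $M^-w=-\Gamma\zeta+M^-\epsilon$. Parseval's identity for the cut-off sequence, together with \eqref{hard}, gives
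\[
c'\Big(\|\zeta_T\|^2+\sum_{n\le T}\|\zeta_n-\zeta_{n-1}\|^2\Big)\le\sum_{n\le T}\ip{(\Gamma\zeta)_n}{\zeta_n}\le\|M^-\epsilon\|_{\ell^1}\max_{n\le T}\|\zeta_n\| .
\]
Thus $\zeta$ is bounded and has square-summable increments. The same holds for $x=(M^+)^{-1}\zeta$.

\emph{Step 3.} Let $P(u,v)=(u-K^*v,\,v-Ku)$, which may be indefinite. By \eqref{loop}, for $n>N$ the vector $-P(\rho x)_n$ belongs to $(Au_n+K^*v_n)\times(Bv_n-Ku_n)$, and it tends to zero. The operator in \eqref{prob} is maximal monotone, so every weak cluster point of $x_n$ is a solution.

Let $x^*$ be any solution, and put $Q(x)=\ip{Px}x$ and $Q_n=Q(x_n-x^*)$. By monotonicity,
\[
0\ge2\ip{P(\rho x)_n}{x_n-x^*}=(\rho Q)_n+\sum_j\alpha_jQ(x_n-x_{n-j}).
\]
The last sum is absolutely summable in $n$. Also, $(\rho Q)_n$ is the increment of the bounded sequence $Q_n-\sum_j\theta_jQ_{n-j}$, which therefore converges. Since $Q_n-Q_{n-1}\to0$ and $\sum_j\theta_j\ne1$, the sequence $Q_n$ converges.

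Let $(\tilde u,\tilde v)$ be the difference of two weak cluster points. Subtracting the two sequences $Q_n$ shows that $\ip{P(\tilde u,\tilde v)}{x_n}$ converges, so $Q(\tilde u,\tilde v)=0$. Monotonicity of $A$ gives $\ip{K\tilde u}{\tilde v}\le0$, and that of $B$ gives the reverse inequality. Hence $\|\tilde u\|^2+\|\tilde v\|^2=Q(\tilde u,\tilde v)=0$.
\end{proof}

Under-relaxation, which is used in \cite{NAG}, averages all past outputs with geometric weights. The parameters below cut such weights off after $k+1$ terms.

\begin{thm}\label{upper}
Let $k\ge14$, $q=1-4/(k+2)$ and $\theta_j=-(q^j-q^{k+1})/(1-q^{k+1})$ for $1\le j\le k$. Then $s_{\rm cvx}(\bt)\ge(k+2)/8$.
\end{thm}
\begin{proof}
Put $L=k+2$, $r=1-q=4/L$, $\varepsilon=q^L$ and $D=1-qz$. Then $q\ge3/4$ and $\varepsilon\le e^{-4}<1/54$. The weights are $\alpha_j=cq^j$ for $1\le j<L$, with a normalizing constant $c>0$. With $U=1+c$, take
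\[
M_1=(U+\rho)\bar D,\qquad M_2=(U-\rho)D=c(1-\varepsilon z^L).
\]
Both are positive at $z=1$. The nonconstant coefficients of $M_1$ are $-(U+1)q$ and $q\alpha_{j+1}-\alpha_j\le0$ for $j\ge1$. So both functions are multipliers. Evaluating $M_2$ at $1$ gives $Ur=c(1-\varepsilon)$. Expansion gives
\begin{equation}\label{ids}
E=-2cXD,\qquad d_1+d_2=2UX\Re D=UX(|D|^2+1-q^2).
\end{equation}

We have $D=r+q(1-z)$ and $D\rho=Uq(1-z)-c\varepsilon(1-z^L)$. Multiply the latter by $\bar D$, take real parts and use $|1-z^L|\le L|1-z|$. This gives
\[
X|D|^2\ge\xi\Big[\frac{Uq(1+q)}2-c\varepsilon\Big(\frac{rL^2}2+L\Big)\Big]
\ge\xi\Big[\frac{21}{32}-\frac{12}{53}\Big]\ge\frac5{12}\,\xi .
\]
Since $|D|^2=r^2+q\xi$, for $0\le j\le L$ we have
\[
(1-\cos j\omega)|D|^2\le(r^2j^2/2+2)\,\xi\le10\,\xi,\qquad\text{so}\quad 1-\cos j\omega\le24X .
\]
Therefore $\Re(\bar z^L\rho)=\sum_j\alpha_j\big(1-\cos(L-j)\omega\big)-(1-\cos L\omega)$ has modulus at most $24X$. As $d_2=cX-c\varepsilon\Re(\bar z^L\rho)$, we get
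\[
\tfrac59cX\le d_2\le\tfrac{13}9cX .
\]
Moreover $U(1-q^2)=c(1-\varepsilon)(1+q)\ge\frac{13}9c$, so \eqref{ids} gives $d_1\ge UX|D|^2$. Thus both $d_i$ are at least a positive multiple of $\xi$, and
\[
4d_1d_2\ge\frac{5U}{9c}|E|^2=\frac{5(1-\varepsilon)L}{36}|E|^2\ge\frac L8|E|^2 .
\]
All $\theta_j$ are negative, so Theorem~\ref{crit} applies.
\end{proof}

\subsection{Divergence for All Inertial Parameters}
The next lemma is a version of the duality in \cite{KS} for growing orbits. The growth rate forces the resulting multipliers to have $m_0>0$, as Lemma~\ref{WH} requires.

\begin{lem}\label{alt}
Let $\bt\in\R^k$, $s>0$ and $0<\kappa<1$. At least one of the following holds.
\begin{itemize}
\item[(a)] There are finite convex functions $f,g$ on a Euclidean space such that the problem with $K=\sqrt s\,I$ has the solution $0$, and \eqref{loop} has an orbit with $\|x_n\|=\kappa^{-n}\|x_0\|>0$.
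\item[(b)] There are multipliers with $\Re\big(\overline{M(z)}\,G(\kappa z)\big)\succeq0$ for all $z\in\T$.
\end{itemize}
\end{lem}
\begin{proof}
Let $Z$ be the compact space $\{1,2\}\times\big((\mathbb Z\setminus\{0\})\cup\{\pm\infty\}\big)$. Given $z\in\T$, $\eta\in\C^2$ and $\phi\in\R^2$, put $t_i=\bar\eta_i\,(G(\kappa z)\eta)_i$ and
\[
c(i,j)=\frac{-\Re[t_i(1-\kappa^j\bar z^j)]-\phi_i(1-\kappa^{2j})}{1+\kappa^{2j}} .
\]
This function extends continuously to $Z$, with $c(i,+\infty)=-\Re t_i-\phi_i$ and $c(i,-\infty)=\phi_i$. Finite sums of such functions form a convex cone in $C(Z)$.

Suppose that one such sum, with data $(z_l,\eta^l,\phi^l)_{l=1}^d$, is strictly positive. Take $H_1=H_2=\C^d$ with the real inner product. For $n\in\mathbb Z$, let the $l$-th coordinates of $(u_n,v_n)$ be $(\kappa z_l)^{-n}\eta^l$, and define $(a_n,b_n)=-(Gx)_n$. Put $f_n=\kappa^{-2n}\sum_l\phi_1^l$. Positivity at $(1,n-m)$, $(1,+\infty)$ and $(1,-\infty)$ says that, for $m\ne n$,
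\begin{equation}\label{interp}
f_m>f_n+\ip{a_n}{u_m-u_n},\qquad 0>f_n-\ip{a_n}{u_n},\qquad f_n>0 .
\end{equation}
Define
\[
f(u)=\max\Big\{0,\ \sup_{n\ge1}\big[f_n+\ip{a_n}{u-u_n}\big]\Big\}.
\]
The bracket is at most $C\kappa^{-n}\|u\|-C'\kappa^{-2n}$ with $C'>0$, so $f$ is finite. By \eqref{interp}, $0\in\partial f(0)$, $a_n\in\partial f(u_n)$ and $u_n\ne0$. Constructing $g$ in the same way gives (a).

Otherwise the cone misses the open cone of strictly positive functions. By the Hahn--Banach theorem, some nonzero finite positive measure $\mu$ on $Z$ has $\int c\,d\mu\le0$ for every $c$ above. Put
\[
h_{ij}=\frac{\mu(i,j)}{1+\kappa^{2j}},\qquad M_i(z)=\mu(i,+\infty)+\sum_{j\ne0}h_{ij}(1-\kappa^jz^j).
\]
Taking $\phi=0$ gives the inequality in (b). Taking $\eta=0$ gives
\[
\mu(i,+\infty)+\sum_jh_{ij}(1-\kappa^{2j})=\mu(i,-\infty).
\]
Since $2(1-t)=(1-t^2)+(1-t)^2$, it follows that
\[
2M_i(1)=\mu(i,+\infty)+\mu(i,-\infty)+\sum_jh_{ij}(1-\kappa^j)^2 .
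\]
So each $M_i$ is a multiplier or is identically zero, and they are not both zero. If one were zero, the semidefinite matrix in (b) would have a zero diagonal entry, and hence zero off-diagonal entries. The polynomials $1\pm\rho(\kappa z)$ are nonzero, so the other $M_i$ would vanish too. This proves (b).
\end{proof}

\begin{lem}\label{growth}
Suppose that (b) holds and that $|\alpha(\kappa z)|\le1$ on $\overline\D$. Then
\[
s\,|\alpha(\kappa z)|\le8e^2\,\frac{1+|z|}{1-|z|}\qquad(z\in\D).
\]
\end{lem}
\begin{proof}
The function $\Gamma(z)=M^-(z)G(\kappa z)M^+(z)^{-1}$ satisfies the hypotheses of Lemma~\ref{cara}. Write $\nu=\rho(\kappa z)$ and $W=s|\alpha(\kappa z)|$. The entries of $\Gamma$ satisfy
\begin{equation}\label{entries}
W=\sqrt s\,|\Gamma_{12}|\,\frac{|M_2^+|}{|M_1^-|},\qquad
W\,|\Gamma_{11}\Gamma_{22}|=\frac{|\nu|^2}{|1+\nu|}\,|\Gamma_{12}\Gamma_{21}| .
\end{equation}
Fix $z_0\in\T$ and move along the radius $z=z_0\tanh(t/2)$, $t\ge0$, so that $e^t=(1+|z|)/(1-|z|)$. We bound the change of each factor in the first identity.

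First, $\Re M_1^->0$. The scalar case of Lemma~\ref{cara} gives
\begin{equation}\label{g1}
\Big|\frac d{dt}\log|M_1^-|\Big|\le1 .
\end{equation}

Second, let $0\le r'<r<1$. The signs of the coefficients of $M_2^+$ give
\[
|M_2^+(rz_0)-M_2^+(r'z_0)|\le M_2^+(r')-M_2^+(r)\le M_2^+(r')\le|M_2^+(r'z_0)| .
\]
Therefore
\begin{equation}\label{g2}
|M_2^+(rz_0)|\le2|M_2^+(r'z_0)| .
\end{equation}

Third, consider a point where $W\ge4$, and put $\gamma=\sqrt{\Re\Gamma_{11}\Re\Gamma_{22}}/|\Gamma_{12}|$. Since $\Re\Gamma\succeq0$, we have $|\Gamma_{21}|\le(1+2\gamma)|\Gamma_{12}|$. Since $|1-\nu|\le1$, we have $|\nu|\le2$ and $|1+\nu|^2\ge1+2|\nu|^2$, whence $|\nu|^2/|1+\nu|\le4/3$. The second identity in \eqref{entries} now yields
\[
\gamma^2\le\frac4{3W}(1+2\gamma).
\]
This forces $\gamma\le1$, and then $\gamma^2\le4/W$. By Lemma~\ref{cara},
\begin{equation}\label{g3}
\Big|\frac d{dt}\log|\Gamma_{12}|\Big|\le\gamma\le\frac2{\sqrt W}\qquad\text{wherever }W\ge4 .
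\end{equation}

If $W(t)\le4e^t$, there is nothing to prove. Otherwise, as $W(0)=0$, there is a last $t'<t$ with $W(t')=4e^{t'}$. By \eqref{g3}, $\log|\Gamma_{12}|$ increases on $[t',t]$ by at most $\int_0^\infty e^{-y/2}dy=2$. With \eqref{entries}, \eqref{g1} and \eqref{g2}, we conclude that
\[
W(t)\le4e^{t'}\cdot e^2\cdot2\cdot e^{t-t'}=8e^2e^t.\qedhere
\]
\end{proof}

\begin{thm}\label{lower}
Let $\bt\in\R^k$ be arbitrary and let $s>8e^3(2k+3)$. There is a solvable finite-dimensional convex problem with $\tau\sigma\|K\|^2=s$ on which \eqref{alg}, from suitable starting points, diverges geometrically. Consequently, for every $k\ge0$,
\[
\frac{k+2}8\le S_k^{\rm cvx}\le8e^3(2k+3)<322(k+2).
\]
\end{thm}
\begin{proof}
Choose $\beta\in(0,1)$ with $s\beta>8e^3(2N+1)$. As $\alpha(0)=0$ and $\alpha(1)=1$, some $\kappa\in(0,1)$ has $\max_{|z|=\kappa}|\alpha|=\beta$. Suppose that alternative (b) holds for this $\kappa$. With $r=N/(N+1)$, inequality \eqref{bern} and Lemma~\ref{growth} give
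\[
s\beta/e\le s\beta r^N\le s\max_{|z|=r}|\alpha(\kappa z)|\le8e^2(2N+1),
\]
a contradiction. So (a) holds.

For $k\ge14$, the lower estimate is Theorem~\ref{upper}. Padding $\bt$ with zeros, it follows from Example~\ref{two} for $2\le k\le13$, and from Theorem~\ref{exact} with $\theta=\delta=0$ for $k\le1$.
\end{proof}

\begin{rem}
If $\theta_1\ne-1$, divergence also occurs from equal starting points. Reset $x_n$ to zero for $n\le0$ in the orbit of Lemma~\ref{alt}. For $n\ge1$ this changes $w_n$ only when $n\le N$. Since $f_m$ grows like $\|u_m\|^2$, only finitely many inequalities \eqref{interp} with $n,m\ge1$ can now fail.

For $0<p<1$, let $c_n=1$ for $n\le0$ and $c_n=p(\alpha c)_n$ for $n\ge1$. This is an orbit for $K=0$ and the strongly convex function $(p^{-1}-1)t^2/2$. As $\alpha_1\ne0$, $c_n$ is a polynomial in $p$ of degree exactly $n$. So for some $p$ the numbers $0,c_1,c_2,\dots$ are distinct, and this orbit satisfies \eqref{interp}. Append a large multiple of it to each block, as a new coordinate annihilated by $K$ and $K^*$, and add the function values. This restores \eqref{interp}.
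\end{rem}

\section{Applications}\label{app}
For $s>1$, put $V=s/(s-1)$. Suppose that, at a point of $\T$, we have $M_1=\lambda(m+X)$ and $M_2=\lambda(m-X)$ with $\lambda,m$ real. Then $E=2\lambda X(1-m-iY)$ and $d_1d_2=\lambda^2X^2(m^2-X^2)$. Hence
\begin{equation}\label{ell}
4d_1d_2-s|E|^2=4\lambda^2X^2\big[V-X^2-sY^2-(s-1)(m-V)^2\big].
\end{equation}

\subsection{The Two-Step Inertial PDHG Method}
\begin{thm}\label{exact}
Let $\theta\ge0\ge\delta$ and $3\theta+\frac54|\delta|<1$; this includes the region \eqref{region}. Put $\Lambda=2(1+\theta-\delta)$. Then
\[
s_{\rm cvx}(\theta,\delta)=s_{\rm mon}(\theta,\delta)=\frac{\Lambda^2}{\Lambda^2-1}.
\]
At and above this value, convergence fails for $H_1=H_2=\R$ and $f=g=0$, even from suitable equal starting points.
\end{thm}
\begin{proof}
The weights are $(\alpha_1,\alpha_2,\alpha_3)=(1+\theta,\delta-\theta,-\delta)$. With $C=\cos\omega$,
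\[
X=\tfrac12\xi\big[1-\theta-2\theta C+|\delta|(4C^2+2C-1)\big]\ge\tfrac12\xi\big(1-3\theta-\tfrac54|\delta|\big).
\]
Take $s=\Lambda^2/(\Lambda^2-1)$, so that $V=\Lambda^2$, and put
\[
m=V-\Lambda+\sum_j|\alpha_j|(1-\cos j\omega).
\]
As $X=\sum_j\alpha_j(1-\cos j\omega)$, the functions $M_1=m+X$ and $M_2=m-X$ are symmetric multipliers. The bracket in \eqref{ell} is nonnegative exactly when
\begin{equation}\label{need}
(V-m)^2+V-X^2\le V(V-|\rho|^2).
\end{equation}

We have $\rho=1+\sum_j|\alpha_j|(-z)^j$ and $\Lambda=1+\sum_j|\alpha_j|$. Put
\[
\Delta=\Lambda-X=\sum_j|\alpha_j|\big(1-\Re[(-z)^j]\big).
\]
Then $V-m=\Delta-2|\alpha_2|(1-\cos2\omega)$ lies in $[-\Delta,\Delta]$, and $V-X^2=2\Lambda\Delta-\Delta^2$. So the left side of \eqref{need} is at most $2\Lambda\Delta$. Also,
\[
|\rho|^2=2X-1+|\rho-1|^2\le2X-1+(\Lambda-1)^2=V-2\Delta .
\]
So the right side is at least $2V\Delta$. Thus \eqref{need} holds, and Theorem~\ref{crit} gives $s_{\rm mon}\ge s$.

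Now let $s\ge\Lambda^2/(\Lambda^2-1)$, $K=\sqrt s$ and $f=g=0$. Since $\rho(0)=1<\sqrt V\le\Lambda=\rho(-1)$, some $z_0\in[-1,0)$ has $\rho(z_0)=\sqrt V$. There $\det G=\rho^2+s(1-\rho^2)$ vanishes. A null vector $\eta$ of $G(z_0)$ is an eigenvector of the linear map $(\hat u_n,\hat v_n)\mapsto x_{n+1}$, with eigenvalue $\lambda=1/\alpha(z_0)\ne1$. If all starting points equal $\eta$, then $x_n=c_n\eta$, where
\[
\sum_{n\ge1}(c_n-1)z^n=\frac{(\lambda-1)z}{(1-z)(1-\lambda\alpha(z))}.
\]
The pole at $z_0$ shows that $c_n$ does not converge.
\end{proof}

\begin{rem}
For $\theta=\delta=0$ this is the bound $4/3$ of \cite{LY,BUG}. At every other point of \eqref{region} we have $2<\Lambda<8/3$. So the condition of \cite{IS} can always be relaxed to $\tau\sigma\|K\|^2\le64/55$, but any nonzero inertia from that region gives a threshold below $4/3$.
\end{rem}

\subsection{Composite Monotone Inclusions}
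\begin{thm}\label{mon}
As $k\to\infty$, $\sqrt{S_k^{\rm mon}}=4\pi^{-2}\log k+O(\log\log k)$. More precisely, with $N=k+1$:
\begin{itemize}
\item[(i)] if $1<s<S_k^{\rm mon}$, then $\sqrt s\le2+4\pi^{-2}\log(2N\sqrt s)$;
\item[(ii)] if $s$ exceeds an absolute constant and $N\ge s^4e^{\pi^2\sqrt s/4}$, then $S_k^{\rm mon}\ge s$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Choose $\bt$ with $s<s_{\rm mon}(\bt)$, and write $\sqrt s=\coth h$. The ellipse
\[
\mathcal E=\{w\in\C:(\Re w)^2+s(\Im w)^2<V\}
\]
contains $\rho(0)=1$, and its boundary points are $\cosh(h+i\phi)$, $\phi\in\R$. Suppose that $\rho(z)$ is such a point for some $z\in\D$. Then $\lambda=\sqrt s\sinh(h+i\phi)-\rho(z)$ is purely imaginary, and $G(z)+\lambda I$ has a null vector $\eta\ne0$. Let $A=B$ be multiplication by $\lambda$ on $\C=\R^2$, and let $K=\sqrt s\,I$. These operators $A,B$ are maximal monotone, and $x_n=z^{-n}\eta$ is an unbounded orbit, a contradiction. Hence $\rho(\D)\subset\mathcal E$.

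For $0\le r<1$, write $\rho(r)=\sqrt V\cos\psi(r)$ with $0<\psi<\pi$. The two boundary points of $\mathcal E$ with real part $\rho(r)$ have heights $\pm b$, where $b=\sqrt{V/s}\,\sin\psi(r)$. Their tangents bound a strip or a sector containing $\mathcal E$. For the strip, the Schwarz--Pick lemma gives
\[
|\rho'(r)|\le\frac{4b}{\pi(1-r^2)}.
\]
For a sector of half-angle $\vartheta$, taking a logarithm about its vertex gives the same bound multiplied by $\vartheta/\tan\vartheta\le1$. Thus $|\psi'(r)|\le4/(\pi\sqrt s\,(1-r^2))$, and
\[
\psi(r)-\psi(0)\le\frac2{\pi\sqrt s}\log\frac{1+r}{1-r}.
\]
Take $r=1-1/(N\sqrt s)$. Since $\rho(1)=0$, \eqref{bern} gives $\cos\psi(r)\le s^{-1/2}$. Also $\psi(0)=\arcsin s^{-1/2}$. So the left side is at least $\pi/2-2\arcsin s^{-1/2}\ge\pi/2-\pi/\sqrt s$, which proves (i).

(ii) Put $\gamma=2/(\pi\sqrt s)$ and $\phi(t)=\min\{\pi/2,\ \gamma(t-3\log s)_+\}$. Let $\mu$ be the probability measure $-d\cos\phi(t)$. Write $b=e^{-t}$ and $q=(1-b)/(1+b)$. On the support of $\mu$ we have $b\le s^{-3}$ and $Nb\ge s$. Choose
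\[
\theta_j=-\int q^j\,d\mu\qquad(1\le j\le k).
\]
With $p=(1-z)/(1+z)$, this gives
\[
\rho=\int(1+b)\frac p{p+b}\big(1-(qz)^N\big)\,d\mu .
\]
We compare $\rho$ on $\T$ with $\rho_0=X_0+iY_0=\int\frac p{p+b}\,d\mu$.

\emph{The curve $\rho_0(\T)$ lies inside $\mathcal E$.} For $z\ne\pm1$, write $p=\pm ie^{-\ell}$. Then
\[
\Re\frac p{p+b}=\frac{1+\tanh(t-\ell)}2,\qquad\Big|\Im\frac p{p+b}\Big|=\frac1{2\cosh(t-\ell)} .
\]
The probability densities $k_1(y)=1/(\pi\cosh y)$ and $k_2(y)=1/(2\cosh^2y)$ have variances $\pi^2/4$ and $\pi^2/12$. Integrating by parts in $X_0$, we find
\[
X_0=\int\cos\phi(\ell+y)\,k_2(y)\,dy,\qquad \sqrt s\,|Y_0|\le\int\sin\phi(\ell+y)\,k_1(y)\,dy .
\]
The derivative of $\sin^2\phi$ is $\gamma\sin2\phi$, which is $2\gamma^2$-Lipschitz. So $\Psi(y)=\gamma^2y^2-\sin^2\phi(\ell+y)$ is convex, and its even part is nondecreasing in $|y|$. The even function $k_1-k_2$ has integral zero and changes sign once on $(0,\infty)$, from negative to positive. Hence $\int\Psi\,(k_1-k_2)\,dy\ge0$. With Jensen's inequality, we obtain
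\begin{equation}\label{margin}
X_0^2+sY_0^2\le1+\int\sin^2\phi(\ell+y)\,(k_1-k_2)\,dy\le1+\frac{\pi^2\gamma^2}6=1+\frac2{3s}\le V-\frac1{3s}.
\end{equation}
By continuity, the resulting bound also holds at $z=\pm1$.

\emph{The multipliers.} Since $|p|^2=\xi/(4-\xi)$,
\[
V-X_0=V-1-\int\frac{b^2}{1-b^2}\,d\mu+\int\frac{4b^2/(1-b^2)^2}{\xi+4b^2/(1-b^2)}\,d\mu .
\]
For large $s$, the part independent of $\xi$ is positive. Lemma~\ref{stieltjes} then gives
\[
M_1:=\frac{V+X_0}{V-X_0}=1+2V\int_0^\infty(1-e^{-\lambda\xi})\,d\nu(\lambda)
\]
with $\nu$ finite and positive. The Fourier coefficients of $e^{-\lambda\xi}=e^{-2\lambda}e^{\lambda(z+\bar z)}$ are symmetric and nonnegative, with sum $1$. So $M_1$ is a symmetric multiplier. Take $M_2=1$. For $z\ne1$, identity \eqref{ell} applies with $m=VX/X_0$.

\emph{The error.} We have $q^N\le e^{-2Nb}$. Since $|\sin N\omega\,\cot(\omega/2)|\le2N$, we also have
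\[
\Big|\Re\frac{pz^N}{p+b}\Big|\le(1+2Nb)\Re\frac p{p+b}.
\]
Thus $X=X_0(1+O(s^{-3}))$, $Y=Y_0+O(s^{-3})$ and $m=V+O(s^{-3})$, uniformly in $z$ and $N$. By \eqref{margin}, the bracket in \eqref{ell} is at least $1/(3s)-O(s^{-2})$, which is positive for large $s$. Finally, $d_i\ge X\ge X_0/2\ge\xi/8$ and $\sum_j\theta_j<0$. Theorem~\ref{crit} gives (ii).
\end{proof}

\subsection{Quadratic Problems}
The next result shows that quadratic examples cannot prove Theorem~\ref{lower}. Up to a small perturbation, its weights are the coefficients of a Suffridge polynomial. Dmitrishin and Khamitova \cite{DK} used these weights for stabilization by delayed feedback.

\begin{prop}
Let $\varphi=\pi/(2k+4)$ and $1<s<1/(1-\cos^4\varphi)$, a bound asymptotic to $2k^2/\pi^2$. For some $\bt\in\R^k$, method \eqref{alg} converges on every solvable finite-dimensional problem with convex quadratic $f,g$ and $\tau\sigma\|K\|^2\le s$.
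\end{prop}
\begin{proof}
For $\varepsilon>0$, consider on $\T$ the perturbed Fej\'er--Korovkin kernel
\[
R=\varepsilon+\Big|\sum_{j=1}^{N}\sin(2j\varphi)z^j\Big|^2=\sum_{|j|\le k}R_jz^j .
\]
The sine coefficients are symmetric and unimodal, so $R_0>R_1\ge R_2\ge\dots\ge0$. Also $R_1/R_0\to\cos2\varphi$ as $\varepsilon\to0$. Put $\alpha_j=(R_{j-1}-R_{j+1})/(R_0+R_1)$. These weights are nonnegative, have sum $1$, and $\alpha_1>0$. So $\Re\rho>0$ on $\overline\D\setminus\{1\}$, and $1$ is a simple zero of $\rho$.

On $\T$ we have $\Im\alpha=R\sin\omega/(R_0+R_1)$. Hence $\Im\alpha$ has the sign of $\Im z$ throughout $\overline\D$. So $\rho$ is real only on $[-1,1]$, where it is nonincreasing. Its real values are at most $\rho(-1)=2R_0/(R_0+R_1)$. This tends to $\cos^{-2}\varphi$, so it is below $\sqrt V$ for small $\varepsilon$.

After a translation, $A$ and $B$ are positive semidefinite matrices. The solution space $(\ker A\cap\ker K)\times(\ker B\cap\ker K^*)$ splits off. On it the method reads $\rho x=0$ and converges. On its orthogonal complement there is no nonzero constant orbit, so it suffices to exclude nonzero complex orbits $z^{-n}(u,v)$ with $0<|z|\le1$, $z\ne1$. For such an orbit, $\Re\rho(z)>0$ forces both $u$ and $v$ to be nonzero. Pairing \eqref{loop} with $u$ and $v$ gives
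\[
(\rho+a)(\rho+b)=s'(\rho^2-1)\qquad\text{with }a,b\ge0,\quad0\le s'\le s .
\]
If $s'\le1$, this equation has no root with positive real part. If $s'>1$, its roots are real, and the positive one is at least $\sqrt V$. Neither case is possible.
\end{proof}

\section{Numerical Illustration}\label{num}
The following computation is exact and can be checked by hand.

\begin{exm}\label{two}
For $\theta=-1/2$ and $\delta=-1/6$, we have $s_{\rm cvx}(\theta,\delta)\ge2$. Here $\alpha=(3z+2z^2+z^3)/6$. Take
\[
M_1=1+2(1-z^{-1})+\tfrac23(1-z^3),\qquad M_2=1,
\]
and write $[c_0,c_1,\dots]=c_0+2\sum_{j\ge1}c_j\cos j\omega$. Then
\begin{gather*}
d_1=\frac\xi{36}[70,2,-1,-6],\qquad d_2=\frac\xi{12}[10,4,1]\ge\frac\xi4,\\
18E=z^{-3}(1-z)^2(3+6z+14z^2-16z^3-13z^4-6z^5).
\end{gather*}
In particular $d_1\ge\xi$. Multiplying out,
\begin{align*}
\frac{324}{\xi^2}\big(4d_1d_2-2|E|^2\big)&=[738,548,412,234,75,18]\\
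&=|4+10z+14z^2+14z^3+10z^4+4z^5|^2+[114,-8,20,22,-5,2].
\end{align*}
The last bracket is nonnegative because $114=2(8+20+22+5+2)$. Theorem~\ref{crit} applies with $s=2$.
\end{exm}

\section{Conclusion}\label{con}
With $k$ constant inertial parameters shared by both variables, the largest step-size product that guarantees convergence of PDHG has order $k$ for convex problems. For composite monotone inclusions it is asymptotic to $16\pi^{-4}\log^2k$. On the parameter region of \cite{IS} it is known exactly.

The two constants in the convex case are far apart, and we do not know whether $S_k^{\rm cvx}/k$ converges. The examples in Theorem~\ref{lower} come from a separation argument, which gives no bound on their dimension. Parameters that vary with $n$ are not covered.

\end{document}
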